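\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IC}{\mathrm{IC}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Gaussian PCA: the smallest strongly consistent penalty,\\ from fixed to proportional dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that observations from a Gaussian population with a spiked covariance matrix arrive one after another, and that the number $p_n$ of recorded variables may increase with the sample size $n$. The number of spikes is commonly estimated by penalised likelihood. We ask how small the penalty can be if the estimate is to be eventually correct with probability one. We give the answer, with the exact constant, for every nondecreasing sequence $p_n$ such that $p_n/n\to c\in[0,\infty)$. The spikes are fixed and above the Baik--Ben Arous--P\'ech\'e (BBP) threshold $1+\sqrt c$, and the number of candidate models is fixed. A single formula describes the critical penalty per component. It is asymptotic to $2\log\log n$ if $p_n\ll\log\log n$, and to Akaike's $2p_n$ if $\log\log n\ll p_n\ll n$. For $c>0$ it determines the tuning at which the modified AIC of Chakraborty, Mukherjee and Chakrabarti becomes strongly consistent with zero gap above the threshold.

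The result rests on a law of the iterated logarithm for the largest eigenvalue $L_n$ of nested real Wishart matrices. For every nondecreasing $p_n=O(n)$, almost surely
\[
\limsup_{n\to\infty}\frac{J_{n,p_n}(L_n)}{\log\log n+\frac13\log p_n}=1,
\]
where $J_{n,p}$ is the explicit upper tail rate function. This connects the Hartman--Wintner law with the upper half of the Paquette--Zeitouni law of fractional logarithm. We prove the lower bound by applying the Schramm--Steif revealment method to Lanczos bidiagonalisation.
\end{abstract}

\section{Introduction}

Choosing the number of principal components is a model selection problem. In the spiked model \cite{Joh01} the population covariance matrix has $k$ eigenvalues above a common noise level, and $k$ is estimated by minimising a penalised likelihood. A small penalty is desirable, since it detects weaker components. If it is too small, however, noise eigenvalues are selected again and again as the sample grows. For autoregressions, Hannan and Quinn \cite{HQ79} located the borderline at $2\log\log n$ per parameter. We look for the borderline in Principal Components Analysis (PCA), where it must depend on the dimension $p$ as well as on $n$.

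The existing results give sufficient conditions in separate regimes. For fixed $p$, Zhao, Krishnaiah and Bai \cite{ZKB86} proved strong consistency for penalties that are $o(n)$ and of larger order than $\log\log n$. For $p/n\to c>0$, Bai, Choi and Fujikoshi \cite{BCF18} proved that AIC is strongly consistent when the spikes exceed a level lying strictly above the BBP threshold $1+\sqrt c$ \cite{BBP05}. Chakraborty, Mukherjee and Chakrabarti \cite{CMC20} lowered the penalty so that any prescribed gap $\delta>0$ above the threshold suffices. Letting $\delta=\delta_n\to0$ they removed the gap, but obtained only weak consistency. Related criteria for small and for large $p$ appear in \cite{HZGZ20}. For the spiked Wigner model, Mukherjee \cite[Remark 6]{Muk23} asks whether a vanishing correction to the penalty can give strong consistency.

Our contributions are as follows. Throughout, the data are Gaussian and come from one double array.
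\begin{enumerate}
\item For every nondecreasing $p_n=O(n)$ we find the exact almost sure upper envelope of the largest eigenvalue of the noise (Theorem \ref{thm:lil}).
\item For $p_n/n\to c\in[0,\infty)$, fixed spikes above $1+\sqrt c$ and a fixed number of candidate models, we give an explicit family of penalties $\omega_n(\kappa)$. Strong consistency holds for $\kappa>1$, and fails under every such model for $\kappa<1$ (Theorem \ref{thm:pen}).
\item Under the same assumptions, we obtain the critical $\delta_n$ for the criterion of \cite{CMC20}, and the dimension at which AIC itself becomes strongly consistent. We also show that the choice $\delta=0$, whose consistency was suggested in \cite{CMC20} on the basis of simulations, is not even weakly consistent (Corollary \ref{cor:aic}).
\end{enumerate}

The closest earlier work on the first point is the law of fractional logarithm. Paquette and Zeitouni \cite{PZ17} discovered it for the GUE minor process, and their conjecture on the lower limit was settled in \cite{BBBK24}. Bao, Cipolloni, Erd\H os, Henheik and Kolupaiev \cite{BCEHK25} extended it to real and complex Wigner matrices. Yang \cite{Yang26} recently proved it for nested sample covariance matrices with complex entries. The last two papers rely on local laws and cover non-Gaussian entries, which we do not. We also say nothing about the lower limit. On the other hand, we treat real data and allow the dimension to grow arbitrarily slowly or irregularly. To our knowledge the passage from the iterated to the fractional logarithm has not been described before. Our proof uses neither local laws nor Dyson Brownian motion.

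Section \ref{sec:setup} sets up the problem and records the results that we quote. Section \ref{sec:main} explains the main ideas and states the theorems. Concluding remarks follow, and all proofs are in the Appendix.

\section{Problem setup and a review of relevant literature}\label{sec:setup}

Let $(x_{ij})_{i,j\ge1}$ be independent $N(0,1)$ variables, and let $X_{n,p}$ be the upper left $n\times p$ corner of this array. We assume that
\begin{equation}
p=p_n\ \text{is nondecreasing and}\ p_n\le C_0n\ \text{for some constant }C_0.\tag{C1}\label{C1}
\end{equation}
At time $n$ we observe $Y=X_{n,p}\Sigma^{1/2}$. As in \cite{BCF18,CMC20}, the spikes occupy the first $k$ coordinates. For the model selection results we assume that
\begin{equation}
p/n\to c\in[0,\infty),\qquad \Sigma=\sigma^2\,\mathrm{diag}(\lambda_1,\dots,\lambda_k,1,\dots,1),\qquad \lambda_1\ge\dots\ge\lambda_k>1+\sqrt c.\tag{C2}\label{C2}
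\end{equation}
Here $k\ge0$, $\sigma^2$ and the $\lambda_i$ are fixed and unknown. A nondiagonal $k\times k$ block reduces to this case by a rotation. We take the mean to be zero. If it is unknown, Helmert's transformation turns the centred data into an array of the same kind with $n-1$ rows.

We write
\[
N=\max(n,p),\quad q=\min(n,p),\quad a=(\sqrt n-\sqrt p)^2,\quad b=(\sqrt n+\sqrt p)^2,
\]
and $L_{n,p}=\|X_{n,p}\|^2$, $L_n=L_{n,p_n}$. The upper tail rate function is
\[
J_{n,p}(y)=\frac12\int_b^y\frac{\sqrt{(u-a)(u-b)}}{u}\,du\quad(y\ge b),\qquad J_{n,p}(y)=0\quad(y<b).
\]

\subsection{Results from Random Matrix Theory}

\noindent\textbf{(R1) Bidiagonalisation} \cite{Sil85,DE02}. Let $X$ be an $m\times d$ standard Gaussian matrix and $v_1\in\R^d$ an independent unit vector. The Lanczos (Golub--Kahan) recursion
\[
\alpha_iu_i=Xv_i-\beta_{i-1}u_{i-1},\qquad \beta_iv_{i+1}=X^Tu_i-\alpha_iv_i\qquad(\beta_0=0)
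\]
produces orthonormal vectors $(u_i)$, orthonormal vectors $(v_i)$, and independent variables $\alpha_i\sim\chi_{m-i+1}$, $\beta_i\sim\chi_{d-i}$. The matrix $(u_i^TXv_j)$ is bidiagonal, with diagonal $(\alpha_i)$ and superdiagonal $(\beta_i)$.

\medskip\noindent\textbf{(R2) Decimation} \cite{FR01}. Pool the nonzero eigenvalues of two independent real Wishart matrices, formed from $n\times p$ and $(n+1)\times(p+1)$ standard Gaussian matrices. The second, fourth, \dots\ largest points have the joint law of the nonzero eigenvalues of a complex $n\times p$ Wishart matrix whose underlying entries have $\E|x|^2=1$.

\medskip\noindent\textbf{(R3) Last passage percolation} \cite{Joh00,Sep98}. The largest eigenvalue of that complex matrix has the law of the last passage time $H(n,p)$ through an $n\times p$ array of independent $\mathrm{Exp}(1)$ weights. For fixed $n,p$ and $y>b$, we have $r^{-1}\log\PP(H(rn,rp)\ge ry)\to-2J_{n,p}(y)$ as $r\to\infty$.

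\medskip\noindent\textbf{(R4) The GOE} \cite{DE02,BDG01}. The symmetric $p\times p$ tridiagonal matrix with independent $N(0,2)$ diagonal entries and off-diagonal entries $\chi_{p-1},\dots,\chi_1$ has the GOE spectrum. For $x>2$, its largest eigenvalue exceeds $x\sqrt p$ with probability $\exp\{-p(\Phi(x)+o(1))\}$ as $p\to\infty$, where
\[
\Phi(x)=\frac12\int_2^x\sqrt{u^2-4}\,du .
\]

\noindent\textbf{(R5) Proportional dimension} \cite{BS06,Joh01}. Let $c>0$. Under \eqref{C2} with $\sigma=1$, the $i$th eigenvalue of $Y^TY/n$, $i\le k$, converges almost surely to $\psi_c(\lambda_i)>(1+\sqrt c)^2$, where $\psi_c(x)=x+cx/(x-1)$. Also $(L_n-b)/(b^{2/3}(np)^{-1/6})$ converges in distribution to the Tracy--Widom law $F_1$.

\subsection{Penalised criteria}

Let $l_1\ge\dots\ge l_q$ be the nonzero eigenvalues of $Y^TY$, and let $\bar l_j$ be the mean of $l_{j+1},\dots,l_q$. Fix an integer $s>k$, with $s<q$ for large $n$. Given penalties $\omega_{n,i}\ge0$, put
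\[
\IC_j=N\Big\{\sum_{i\le j}\log l_i+(q-j)\log\bar l_j\Big\}+\sum_{i\le j}\omega_{n,i},\qquad \hat k=\arg\min_{0\le j\le s}\IC_j .
\]
For $p\le n$, the first term is $-2$ times the maximised log-likelihood of the model with $j$ spikes, up to a constant. For $p>n$ it is the quasi-likelihood of \cite{BCF18}, in which $n$ and $p$ exchange roles. The estimator is \emph{strongly consistent} if almost surely $\hat k=k$ for all large $n$.

Let $h(x)=x-1-\log x$. For $p\le n$, AIC has $\omega_{n,i}=2(p+1-i)$. The modified AIC of \cite{CMC20} has
\begin{equation}\label{eq:cmc}
\omega_{n,i}=N\,h\Big(\frac nN\,\psi_{p/n}\big(1+\sqrt{p/n}+\delta_n\big)\Big)\big(1+O(1/q)\big).
\end{equation}

\section{Main ideas and results}\label{sec:main}

\subsection{A law of the iterated logarithm in varying dimension}

At a single time, $L_n$ exceeds $y$ with probability about $e^{-J_{n,p}(y)}$. Its envelope therefore depends on how many nearly independent trials the sequence $(L_n)$ contains. We shall see that there are about $p^{1/3}$ of them each time $n$ doubles. This leads to the quantity
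\[
K=K_n=\log\log n+\tfrac13\log p_n .
\]
For $\kappa>0$ and large $n$, define $y_n(\kappa)>b$ by $J_{n,p_n}(y_n(\kappa))=\kappa K_n$.

To show that there are not many more trials, we make $L_{n,p}-b$ into a submartingale by adding a small correction. A martingale argument serves the same purpose in \cite{BCEHK25}, where the drift is controlled by eigenvalue rigidity. We control it by a test vector in the bidiagonal model, which works for every ratio $p/n$.

To show that there are not many fewer, we observe that a large eigenvalue can be certified by about $p^{1/3}$ Lanczos steps from a random starting vector. These steps inspect a fraction $p^{-2/3}$ of the Gaussian coordinates. Schramm and Steif \cite{SS10} showed, in their work on exceptional times of dynamical percolation, that a function computed from a small random fraction of its input has little weight in low degrees. Here ``low'' means below $(p^{-2/3})^{-1/2}=p^{1/3}$. By rotation invariance, a component of degree $p^{1/3}$ decorrelates once $n$ has grown by a fraction $p^{-1/3}$. The two estimates thus meet at the same exponent.

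\begin{theorem}\label{thm:lil}
Suppose \eqref{C1} holds. Almost surely, $L_n\ge y_n(\kappa)$ for only finitely many $n$ if $\kappa>1$, and for infinitely many $n$ if $\kappa<1$. Equivalently,
\[
\limsup_{n\to\infty}\frac{J_{n,p_n}(L_n)}{\log\log n+\frac13\log p_n}=1\quad\text{a.s.}
\]
\end{theorem}

\subsection{The smallest strongly consistent penalty}

Roughly speaking, a noise eigenvalue of size $y$ improves the fit by $Nh(y/N)$. We therefore define
\[
\omega_n(\kappa)=N\,h\big(y_n(\kappa)/N\big).
\]
This depends only on $n$, $p$ and $\kappa$.

\begin{theorem}\label{thm:pen}
Suppose \eqref{C1} and \eqref{C2} hold, and that $s>k$ is fixed with $s<q$ for large $n$.
\begin{itemize}
\item[(i)] Let $\kappa>1$. If $\omega_n(\kappa)\le\omega_{n,i}\le\omega_n(\kappa)+o(N)$ for all $i\le s$ and large $n$, then $\hat k$ is strongly consistent.
\item[(ii)] Let $\kappa<1$. If $\omega_{n,i}\le\omega_n(\kappa)$ for all $i\le s$ and large $n$, then almost surely $\hat k>k$ for infinitely many $n$.
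\end{itemize}
\end{theorem}

Part (i) needs no prescribed gap between $\lambda_k$ and the BBP threshold, and the same penalty works for all $\lambda_k>1+\sqrt c$. The two theorems take the following explicit forms. Write $x_\alpha=\Phi^{-1}(\alpha)$.

\begin{corollary}\label{cor:regimes}
Suppose \eqref{C1} holds. The upper limits below are almost sure.
\begin{itemize}
\item[(i)] If $p/\log\log n\to0$, then
\[
\limsup\frac{L_n-n}{\sqrt{n\log\log n}}=2,\qquad \omega_n(\kappa)\sim2\kappa\log\log n .
\]
\item[(ii)] If $(\log\log n)/p\to\alpha\in(0,\infty)$, then
\[
\limsup\frac{L_n-n}{\sqrt{np}}=x_\alpha>2,\qquad \omega_n(\kappa)\sim\tfrac12x_{\kappa\alpha}^2\,p .
\]
\item[(iii)] If $p/\log\log n\to\infty$, then
\[
\limsup\frac{L_n-b}{b^{2/3}(np)^{-1/6}K^{2/3}}=\Big(\frac32\Big)^{2/3},
\]
\[
\omega_n(\kappa)-Nh\Big(\frac bN\Big)\sim\Big(1-\frac Nb\Big)\frac{b^{2/3}}{(np)^{1/6}}\Big(\frac{3\kappa K}2\Big)^{2/3}.
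\]
If in addition $p=o(n)$, then $\omega_n(\kappa)\sim2p$.
\end{itemize}
\end{corollary}

In case (i) the Hannan--Quinn charge is needed once per component, although a component carries about $p$ parameters. In case (ii) the critical charge per parameter, $x_\alpha^2/2$, tends to Akaike's constant $2$ as $\alpha\to0$. It is asymptotic to $2\alpha$ as $\alpha\to\infty$, which matches case (i).

\subsection{Consequences for AIC and the modified AIC}

\begin{corollary}\label{cor:aic}
Suppose the assumptions of Theorem \ref{thm:pen} hold.
\begin{itemize}
\item[(i)] Let $c>0$, use the penalty \eqref{eq:cmc} with $0\le\delta_n\to0$, and put
\[
\delta_n^*=c^{1/6}(1+\sqrt c)^{2/3}\Big(\frac{\log n}{2n}\Big)^{1/3}.
\]
If $\liminf\delta_n/\delta_n^*>1$, then $\hat k$ is strongly consistent. If $\limsup\delta_n/\delta_n^*<1$, then almost surely $\hat k>k$ infinitely often.
\item[(ii)] If $c>0$ and $\delta_n=0$ in \eqref{eq:cmc}, then $\PP(\hat k=k)\to F_1(0)\approx0.83$.
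\item[(iii)] Let $p\sim An^{3/7}(\log n)^{4/7}$. Then AIC is strongly consistent if $A>(3^{10}/14^4)^{1/7}$, and almost surely overestimates $k$ infinitely often if $0<A<(3^{10}/14^4)^{1/7}$.
\end{itemize}
\end{corollary}

\section{Conclusion}

For Gaussian data with fixed spikes above the BBP threshold and a fixed list of candidate models, one formula gives the smallest strongly consistent penalty, from fixed to proportional dimension. The penalties of Hannan and Quinn, of Akaike, and of \cite{CMC20} appear as its limiting forms. We have not decided the boundary case $\kappa=1$, and we have not treated non-Gaussian entries or a growing list of candidates. For fixed $p$ the envelope depends on the fourth moment of the entries, so the formula cannot be universal over the whole range. The results are asymptotic, and we make no claim about performance in small samples.

\section{Appendix}

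Throughout, $p\le C_0n$, so that $q\asymp p$ and $N\asymp b\asymp n$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $C_0$ and on fixed parameters such as $\kappa,\varepsilon,r$, but not on $n$ or $p$. The definitions of $K$ and $y(\kappa)$ make sense at every lattice point $(n,p)$ with $n$ large. Put
\[
t(\kappa)=\sqrt{y(\kappa)}-\sqrt b,\qquad x(\kappa)=y(\kappa)-b,\qquad \Delta=\sqrt n\,p^{-1/6},\qquad \gamma=\sqrt{np/b},
\]
and $I(t)=J_{n,p}((\sqrt b+t)^2)$.

\subsection{Preparatory lemmas}

\begin{lemma}\label{lem:elem}
The function $J_{n,p}$ is convex, and the following hold.
\begin{itemize}
\item[(i)] $I(t)\asymp p^{1/4}t^{3/2}+t^2$ for $0\le t\le\sqrt n$. Hence $t(\kappa)\asymp\min(K^{2/3}p^{-1/6},K^{1/2})$ and $x(\kappa)\asymp\sqrt n\,t(\kappa)$. In particular $x(\kappa)/\Delta\to\infty$ as $n\to\infty$, and $x(\kappa)/\Delta\lesssim K^{2/3}$.
\item[(ii)] If $\kappa'>\kappa$, then $x(\kappa')\ge(\kappa'/\kappa)^{1/3}x(\kappa)$. Changing $n$ and $p$ by factors of at most $1+\varepsilon$ changes $t(\kappa)$ and $x(\kappa)$ by factors $1+O(\varepsilon)$.
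\item[(iii)] If $t=o(\sqrt p)$, then $I(t)\sim\frac23(2t)^{3/2}\gamma^{1/2}$. If $p+t^2=o(n)$, then $I(t)\sim p\,\Phi(2+2t/\sqrt p)$, and this is asymptotic to $t^2$ when $t/\sqrt p\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The derivative $J'(y)=\frac12\sqrt{(1-a/y)(1-b/y)}$ is increasing on $[b,\infty)$. A change of variables gives
\[
I(t)=\int_0^t\frac{\sqrt{\tau(\tau+2\sqrt n)(\tau+2\sqrt p)(\tau+2\sqrt b)}}{\tau+\sqrt b}\,d\tau .
\]
Parts (i) and (iii) are read off from this formula, using $K=O(\log n)$. The integrand is increasing, and grows by a factor of at most $\theta^2$ when $\tau$ is multiplied by $\theta\ge1$. So $\theta I(t)\le I(\theta t)\le\theta^3I(t)$. Under the changes of $n$ and $p$ in (ii), both the integrand and $K$ change by factors $1+O(\varepsilon)$. Since $x=t(2\sqrt b+t)$, part (ii) follows.
\end{proof}

\begin{lemma}\label{lem:tail}
For all $n,p$ and $y$, we have $\PP(L_{n,p}\ge y)\le e^{-J_{n,p}(y)}$.
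\end{lemma}

\begin{proof}
Let $y>b$. If both real matrices in (R2) have an eigenvalue in $[y,\infty)$, then the second largest pooled point lies there too. Since $L_{n+1,p+1}\ge L_{n,p}$, we get $\PP(L_{n,p}\ge y)^2\le\PP(H(n,p)\ge y)$. Concatenating paths shows that $H(rn,rp)$ dominates a sum of $r$ independent copies of $H(n,p)$. Thus $\PP(H(n,p)\ge y)^r\le\PP(H(rn,rp)\ge ry)$. Now let $r\to\infty$ and use (R3).
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:lil}}

A \emph{step} adds one row or one column to $X_{n,p}$. After transposing if necessary, it adds an independent row $g$ to an $m\times d$ Gaussian matrix $X$, where $(m,d)$ is $(n,p)$ or $(p,n)$. The step increases $b$ by at most
\[
\nu=1+\sqrt{d/m}.
\]
Let $L$ and $L'$ be the largest eigenvalues of $W=X^TX$ and $W+gg^T$. Define the \emph{deficit} of the step by
\[
R=\big(\nu-\E[L'-L\mid X]\big)_+ .
\]

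\begin{lemma}\label{lem:drift}
We always have $R\le\nu-1$. For fixed $\varepsilon\in(0,1/10)$ and $r\ge1$,
\[
\|R\|_{L^r}\lesssim\nu^2n^{-1/2}p^{1/6+\varepsilon}.
\]
\end{lemma}

\begin{proof}
Let $L=\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $W$, and let $g_j$ be the coordinates of $g$ in an eigenbasis. Testing with the top eigenvector gives $L'-L\ge g_1^2$, so $R\le\nu-1$. For both kinds of step, $\nu-1\lesssim\nu^2\sqrt{p/n}$. We may therefore assume that $p$ is large.

Put $z=\sqrt b+p^{-1/6+\varepsilon}$ and $y=z^2$. Consider the events $\mathcal G=\{L\le y-\Delta\}$ and $\mathcal G'=\{L'\le y-\Delta\}\subset\mathcal G$. We have $y-b\ge2\Delta p^\varepsilon$ and $\nu\lesssim\Delta p^{-1/3}$. By Lemmas \ref{lem:elem}(i) and \ref{lem:tail}, the probability that $\mathcal G'$ fails is smaller than any power of $p$. On $\mathcal G$ define
\[
A=\sum_{j\ge2}\frac{g_j^2}{y-\mu_j},\qquad \bar A=\sum_{j\ge2}\frac1{y-\mu_j},\qquad A_*=1-\frac1\nu=\sqrt{\frac db},
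\]
and $\xi=g_1^2\{\nu-1+\nu^2(A-A_*)\}$. On $\mathcal G'$, the secular equation $\sum_jg_j^2/(L'-\mu_j)=1$ gives $A<1$ and
\[
L'-L\ge\frac{g_1^2}{1-A}\ge g_1^2+\xi .
\]
The last inequality is the tangent line bound for $1/(1-A)$ at $A_*$. Off $\mathcal G'$ we still have $L'-L\ge g_1^2$. Given $X$, the variables $g_1$ and $A$ are independent. Therefore
\begin{equation}\label{eq:R}
R\le\nu^2(A_*-\bar A)_+1_{\mathcal G}+\E\big[|\xi|1_{\mathcal G\setminus\mathcal G'}\mid X\big]+(\nu-1)1_{\mathcal G^c}.
\end{equation}

We first dispose of the last two terms. On $\mathcal G$, the nonzero eigenvalues contribute $O(q/\Delta)$ to $A$ in every $L^r$ norm. The zero eigenvalues contribute $\chi^2_{d-q}/y$. This equals $A_*+O(\sqrt{p/n})$ in every $L^r$ norm, both when $d=q$ and when $d=N$. So $\|\xi1_{\mathcal G}\|_{L^{2r}}\lesssim\nu^2n^{-1/2}p^2$. By H\"older's inequality, the last two terms of \eqref{eq:R} are $O(\nu^2n^{-1/2})$ in $L^r$.

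For the first term, take $v_1$ uniform on the unit sphere in (R1). On $\mathcal G$,
\[
\bar A\ge\tr(y-W)^{-1}-\Delta^{-1}=d\,\E\big[v_1^T(y-W)^{-1}v_1\mid X\big]-\Delta^{-1}.
\]
Let $T$ be the Jacobi matrix, indexed from $0$, with zero diagonal and off-diagonal entries $(c_1,c_2,c_3,\dots)=(\alpha_1,\beta_1,\alpha_2,\dots)$. On $\mathcal G$ the matrix $z-T$ is positive definite, and $v_1^T(y-W)^{-1}v_1=z^{-1}(z-T)^{-1}_{00}$. For any vector $\phi$ with $\phi_0=1$, the variational formula for the inverse gives
\[
(z-T)^{-1}_{00}\ge\frac2{\sqrt d}-\frac1d\,\phi^T(z-T)\phi .
\]
Put $\bar c_j=\sqrt m$ for odd $j$ and $\bar c_j=\sqrt d$ for even $j$. Then $\phi^T(z-T)\phi=\sqrt d+\Theta$, where
\[
\Theta=(z-\sqrt b)\sum_j\phi_j^2+\sum_j\bar c_j(\phi_{j-1}-\phi_j)^2+2\sum_j(\bar c_j-c_j)\phi_{j-1}\phi_j .
\]
Let $\ell=\lceil q^{1/3}\rceil$, and fix a parity for which $\bar c_j=\sqrt q$. Let $\phi$ drop by $1/\ell$ at each of the first $\ell$ indices $j\ge1$ of this parity, and be constant otherwise. For $j\le2\ell$ we have $\bar c_j-\E c_j=O(\ell/\sqrt q)$, and the variables $c_j-\E c_j$ are independent and uniformly sub-Gaussian. Hence
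\[
\|\Theta\|_{L^r}\lesssim p^{-1/6+\varepsilon}\ell+\sqrt q/\ell+\ell^2/\sqrt q+\sqrt\ell\lesssim p^{1/6+\varepsilon}.
\]
We have shown that $\bar A\ge(\sqrt d-\E[\Theta\mid X])/z-\Delta^{-1}$ on $\mathcal G$. Finally, $A_*-\sqrt d/z\le1/z$ and $\Delta^{-1}=n^{-1/2}p^{1/6}$. This gives the required bound on the first term of \eqref{eq:R}.
\end{proof}

Now fix $\kappa>\kappa'>1$, and take $\varepsilon>0$ small, in particular with $1+6\varepsilon<\kappa'$. Join the points $(n,p_n)$ by a path of steps. We cut this path into blocks, using the boxes $[2^i,2^{i+1})\times[2^j,2^{j+1})$ in the $(n,p)$ plane.
\begin{itemize}
\item A box with $2^j\le i^\varepsilon$ is \emph{thin}. Cut it into segments on which $p$ is constant and $n$ varies by at most $\varepsilon2^ip^{-2/3}$. For given $i$, the thin boxes need $O(i^{2\varepsilon})$ segments in total.
\item Any other box is \emph{wide}. Cut it into $M_j^2$ congruent rectangles, where $M_j=\lceil2^{j(1/3+2\varepsilon)}\rceil$. The path is monotone, so it meets at most $2M_j$ of them.
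\end{itemize}
A \emph{block} is the part of the path in one segment or rectangle. For a given block, evaluate $\Delta$ at its first point, and $x=x(\kappa')$ and $K$ at its last point. Let $\mathcal R$ be the sum of the deficits of its steps.

In a thin box each deficit is at most $\sqrt{p/n}$, so $\mathcal R\le\Delta$. In a wide box a block has $O(np^{-1/3-2\varepsilon})$ row steps, for which $\nu^2\lesssim1$, and $O(p^{2/3-2\varepsilon})$ column steps, for which $\nu^2\lesssim n/p$. Lemma \ref{lem:drift} and Minkowski's inequality then give $\|\mathcal R\|_{L^r}\lesssim\Delta p^{-\varepsilon}$.

Along the block, let $U$ be $L_{n,p}-b$ plus the sum of the deficits of the preceding steps of the block. By the definition of the deficit, $U$ is a submartingale. Doob's inequality for $(U-x-\Delta)_+$ yields
\[
\PP\Big(\max_{\rm block}(L_{n,p}-b)\ge x+2\Delta\Big)\le\frac{\E(L_{\rm last}-b_{\rm last}-x)_+}{\Delta}+\frac{\E(\mathcal R-\Delta)_+}{\Delta}.
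\]
By Lemma \ref{lem:tail} and the convexity of $J$, the first term is at most
\[
\frac1\Delta\int_x^\infty e^{-\kappa'Ku/x}\,du=\frac{x\,e^{-\kappa'K}}{\kappa'K\Delta}\lesssim i^{-\kappa'}2^{-j\kappa'/3}.
\]
The second term is zero in a thin box and $O(2^{-jr\varepsilon})$ in a wide box. The sum of these bounds over all blocks is at most a constant times
\[
\sum_ii^{2\varepsilon-\kappa'}+\sum_{i,j}i^{-\kappa'}2^{j(1/3+2\varepsilon-\kappa'/3)}+\sum_i\sum_{j:\,2^j>i^\varepsilon}2^{j(1-r\varepsilon)},
\]
which is finite for large $r$. If $\varepsilon$ is small enough and $i$ is large, Lemma \ref{lem:elem}(i)--(ii) shows that $x(\kappa)\ge x+2\Delta$ at every point of the block. By the Borel--Cantelli lemma, almost surely $L_n<y_n(\kappa)$ for all large $n$. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:lil}}

Fix $\kappa\in(0,1)$. Apply (R1) to $X=X_{n,p_n}$, transposed if necessary so that it is $N\times q$, with $v_1$ uniform on the sphere. Stop after
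\[
D=\min\big(q,\lceil Kp^{1/3}\rceil\big)
\]
rounds, and let $B$ be the resulting $D\times D$ bidiagonal matrix. Put
\[
f_n(X)=\PP\big(\|B\|^2\ge y_n(\kappa)\mid X\big),\qquad \pi_n=\E f_n .
\]
The function $f_n$ takes values in $[0,1]$, and is invariant under orthogonal transformations of $X$ on either side. Since $\|B\|\le\|X\|$, it vanishes unless $L_n\ge y_n(\kappa)$. It suffices to prove that almost surely $f_n>0$ infinitely often.

\begin{lemma}\label{lem:lower}
$\pi_n\ge\exp\{-(\kappa+o(1))K_n\}$.
\end{lemma}

\begin{proof}
Write $t=t(\kappa)$, so that $I(t)=\kappa K\to\infty$. By passing to subsequences, we may assume that $K/p\to\alpha\in[0,\infty]$.

\textbf{Case I: $\alpha=0$.} We use the hyperbolic secant profile of \cite{RRV11}. Here $q^{-1/6}\ll t\ll\sqrt q$. Put $w=\sqrt{\gamma/(2t)}$ and $\theta=\sqrt{q/b}$. Then $1\ll w\ll q^{1/3}$, and $I(t)\sim\frac83t^2w$ by Lemma \ref{lem:elem}(iii). Fix $\varepsilon>0$ and a smooth function $\varphi$ with compact support in $(0,\infty)$ and $\int\varphi^2=1$. Define
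\[
F_i=w^{-1/2}\varphi((i+\theta)/w),\qquad G_i=w^{-1/2}\varphi(i/w).
\]
For large $n$ these vectors are supported in $\{2,\dots,D-1\}$, and
\[
2F^TBG-\sqrt b\,(|F|^2+|G|^2)=-\sqrt N\sum(F_i-G_i)^2-\sqrt q\sum(F_i-G_{i+1})^2+2\xi,
\]
where
\[
\xi=\sum(\alpha_i-\sqrt N)F_iG_i+\sum(\beta_i-\sqrt q)F_iG_{i+1}.
\]
Since $\sqrt N\theta^2+\sqrt q(1-\theta)^2=\gamma=2tw^2$, the two deterministic terms add up to $-2t(\int\varphi'^2+o(1))$. Also $|F|^2+|G|^2\to2$. So for large $n$, the event $\mathcal E=\{\xi\ge t(1+\varepsilon+\int\varphi'^2)\}$ implies $\|B\|\ge\sqrt b+t$.

Let $\tau_i=At\varphi(i/w)^2$, where $2A\int\varphi^4=1+2\varepsilon+\int\varphi'^2$. Let $\mathbb Q$ be the law obtained by multiplying $\alpha_i$ by $1+\tau_i/\sqrt N$ and $\beta_i$ by $1+\tau_i/\sqrt q$. Under $\mathbb Q$, the mean of $\xi$ is $2At\int\varphi^4+o(t)+O(w/\sqrt q)$ and its variance is $O(1/w)$. We have $w/\sqrt q=o(t)$ and $1/w=o(t^2)$, so $\mathbb Q(\mathcal E)\to1$.

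The relative entropy of $(1+u)\chi_m$ with respect to $\chi_m$ is $mu^2(1+O(u))$. Hence
\[
\mathrm{KL}(\mathbb Q\,\|\,\PP)\sim2\sum_i\tau_i^2\sim t^2w\,\frac{(1+2\varepsilon+\int\varphi'^2)^2}{2\int\varphi^4}.
\]
Now use the entropy inequality $-\log\PP(\mathcal E)\le(\mathrm{KL}(\mathbb Q\,\|\,\PP)+\log2)/\mathbb Q(\mathcal E)$. The function $2^{-1/2}\operatorname{sech}$ has $\int\varphi^2=1$ and $\int\varphi'^2=\int\varphi^4=\frac13$. Approximating its translates and letting $\varepsilon\to0$ makes the last fraction arbitrarily close to $\frac83$, as required.

\textbf{Case II: $\alpha>0$.} Now $p=O(\log\log n)$, and $D=q=p$ for large $n$. We have $\|B\|\ge\sqrt n+\frac12\lambda_{\max}(T)$, where $T=B+B^T-2\sqrt n$. The matrix $T$ is tridiagonal with off-diagonal entries $\chi_{p-i}$ and diagonal entries $2(\alpha_i-\sqrt n)$. By Stirling's formula, on $[-n^{1/10},n^{1/10}]$ the density of each diagonal entry is $1+O(n^{-1/10})$ times the $N(0,2)$ density. Therefore
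\[
\pi_n\ge(1-o(1))\,\PP\big(\lambda_{\max}(\mathrm{GOE}_p)\ge2\sqrt p+2t\big)-O\big(pe^{-n^{1/5}/4}\big).
\]
If $\alpha<\infty$, then $p\to\infty$, and the claim follows from (R4) and Lemma \ref{lem:elem}(iii). If $\alpha=\infty$, then $t\gg\sqrt p$ and $I(t)\sim t^2$. In that case a single $N(0,2)$ diagonal entry gives the lower bound $e^{-(1+o(1))t^2}$.
\end{proof}

Write $f_n=\sum_{m\ge0}f_{n,m}$ for the Wiener chaos (Hermite) decomposition. Norms of functions below are $L^2$ norms. We recall two standard facts. An element $g$ of the $m$th chaos corresponds to a symmetric $m$-tensor $A$, with $\|g\|^2=m!\,|A|^2$. Conditioning on an orthogonal projection $PX$ replaces $A$ by $P^{\otimes m}A$. The next lemma adapts the argument of \cite{SS10} to Gaussian linear queries.

\begin{lemma}\label{lem:reveal}
Let $\varrho_n=\min\{1,D(n+p)/(np)\}$. Then $\|f_{n,m}\|^2\le m\varrho_n\pi_n$ for every $m\ge1$.
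\end{lemma}

\begin{proof}
Let $\mathcal A$ be the $\sigma$-field generated by $v_1$ and the vectors $Xv_i$, $X^Tu_i$, $i\le D$. Each of these queries is a linear function of $X$, chosen using only $v_1$ and the earlier answers. Together they reveal the projection $P_VX$ on the space $V$ spanned by the matrices $ev_i^T$ and $u_ie^T$, with $e$ arbitrary. Given $\mathcal A$, the remainder $P_{V^\perp}X$ is a standard Gaussian vector in $V^\perp$.

The law of $V$ is invariant under $O(N)\times O(q)$, which acts irreducibly on $N\times q$ matrices. So $\E P_V$ is a multiple of the identity. Since $\dim V\le D(n+p)$, the multiple is at most $\varrho_n$.

Let $g=f_{n,m}$ have tensor $A$. Given $\mathcal A$, regard $g$ as a polynomial in $P_{V^\perp}X$. Its component in the $m$th chaos is determined by its leading coefficients, and so has tensor $P_{V^\perp}^{\otimes m}A$. Thus
\[
\E[g^2\mid\mathcal A]\ge\E[g\mid\mathcal A]^2+m!\,|P_{V^\perp}^{\otimes m}A|^2 .
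\]
The operator $\mathrm{Id}-P_{V^\perp}^{\otimes m}$ is at most the sum of $m$ copies of $P_V$, one acting on each factor. Taking expectations gives $\|\E[g\mid\mathcal A]\|^2\le m\varrho_n\|g\|^2$. The event $\mathcal B=\{\|B\|^2\ge y_n(\kappa)\}$ belongs to $\mathcal A$. Hence
\[
\|g\|^2=\E[f_ng]=\E\big[1_{\mathcal B}\,\E[g\mid\mathcal A]\big]\le\sqrt{m\varrho_n\pi_n}\,\|g\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:contract}
Let $g$ belong to the $m$th chaos of an $r\times p$ Gaussian matrix $X$, where $m\ge1$ and $r\ge2$. Suppose that $g(OX)=g(X)$ for all $O\in O(r)$. Then
\[
\big\|\E[g\mid\text{first $r-1$ rows}]\big\|^2\le\Big(1-\frac m{2r+3m}\Big)\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Normalise the tensor $A\in(\R^r\otimes\R^p)^{\otimes m}$ of $g$ to have length one, and write $\langle M\rangle=\langle A,MA\rangle$. All operators below act on the $\R^r$ factors only. Let $e$ be the last basis vector of $\R^r$, let $Q_i$ be $ee^T$ acting on the $i$th factor, and put $\mathcal N=\sum_iQ_i$. The ratio of squared norms that we must bound is $\langle1_{\{\mathcal N=0\}}\rangle$.

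By invariance we may average over a uniform unit vector $e$. This gives $\langle\mathcal N\rangle=\mu:=m/r$. For $i\ne j$ it gives
\[
\langle Q_iQ_j\rangle=\frac{\langle\mathrm{Id}+S_{ij}+T_{ij}\rangle}{r(r+2)},
\]
where $S_{ij}$ swaps factors $i$ and $j$, and $T_{ij}$ is $\sum_{u,v}e_ue_v^T\otimes e_ue_v^T$ acting on these two factors.

Let $M_{uv}=e_ue_v^T-e_ve_u^T$. Differentiating the invariance gives $\sum_iM_{uv}^{(i)}A=0$. We have $\sum_{u<v}M_{uv}^2=-(r-1)\mathrm{Id}$ and $\sum_{u<v}M_{uv}\otimes M_{uv}=T-S$. So the identity $\sum_{u<v}\langle(\sum_iM_{uv}^{(i)})^2\rangle=0$ reads
\[
\sum_{i\ne j}\langle T_{ij}\rangle=m(r-1)+\sum_{i\ne j}\langle S_{ij}\rangle .
\]
Since $\langle S_{ij}\rangle\le1$, it follows that
\[
\langle\mathcal N^2\rangle\le\mu+\frac{m(r-1)+3m(m-1)}{r(r+2)}\le2\mu+3\mu^2 .
\]
By the Cauchy--Schwarz inequality, $\langle1_{\{\mathcal N>0\}}\rangle\ge\langle\mathcal N\rangle^2/\langle\mathcal N^2\rangle\ge m/(2r+3m)$.
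\end{proof}

We can now finish the proof. For fixed $m\ge1$, put $d_n=m/(4n+6m)\le1/6$ and $\vartheta_n=d_1+\dots+d_n$. The conditional expectation in Lemma \ref{lem:contract} is again invariant and lies in the $m$th chaos, so the lemma can be iterated. For $n\le n'$, the function $f_{n,m}$ depends only on the first $n$ rows of $X_{n',p_{n'}}$. Therefore
\[
|\E f_{n,m}f_{n',m}|\le e^{-|\vartheta_n-\vartheta_{n'}|}\,\|f_{n,m}\|\,\|f_{n',m}\|.
\]
Comparison with an integral gives $\sum_{n'}d_{n'}e^{-|\vartheta_n-\vartheta_{n'}|}\le3$. By Schur's test, for any weights $w_n\ge0$,
\[
\Big\|\sum_nw_nf_{n,m}\Big\|^2\le3\sum_nw_n^2\Big(\frac{4n}m+6\Big)\|f_{n,m}\|^2 .
\]
We have $\sum_m\|f_{n,m}\|^2=\E f_n^2\le\pi_n$. Use this for $m>\varrho_n^{-1/2}$, and Lemma \ref{lem:reveal} for smaller $m$, to get
\[
\sum_{m\ge1}\frac{\|f_{n,m}\|^2}m\le2\sqrt{\varrho_n}\,\pi_n .
\]
Choose $w_n=1/(n\sqrt{\varrho_n})$, which is at most one, and let $Z_M=\sum_{n_0\le n\le M}w_nf_n$ for a large fixed $n_0$. Summing over $m\ge1$ yields
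\[
\operatorname{Var}Z_M\lesssim\sum_{n_0\le n\le M}w_n^2\,(n\sqrt{\varrho_n}+1)\,\pi_n\lesssim\E Z_M .
\]
Since $\varrho_n\lesssim Kp^{-2/3}$, Lemma \ref{lem:lower} shows that for large $n$,
\[
w_n\pi_n\gtrsim\frac{p^{1/3}}{n\sqrt K}\,e^{-(\kappa+o(1))K}\ge\frac{p^{1/3}e^{-K}}n=\frac1{n\log n}.
\]
So $\E Z_M\to\infty$. By Chebyshev's inequality and monotonicity, $Z_M\to\infty$ almost surely. Hence $f_n>0$ infinitely often. \qed

\subsection{Proof of Theorem \ref{thm:pen}}

By scale invariance we take $\sigma=1$. All estimates below hold almost surely for large $n$. Put $r_i=l_i/\bar l_{i-1}\ge1$. A direct calculation gives $\IC_{i-1}-\IC_i=G_i-\omega_{n,i}$, where
\begin{equation}\label{eq:G}
G_i=N\Big\{-(q-i)\log\Big(1-\frac{r_i-1}{q-i}\Big)-\log r_i\Big\}\ge Nh(r_i).
\end{equation}
Write $X_{n,p}=(X_1,Z)$, where $X_1$ consists of the first $k$ columns. Put $\zeta=\|Z\|^2$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. By \eqref{C1}, either $p_n\to\infty$ or $p_n$ is eventually constant.

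\medskip\noindent\textbf{No underestimation.} Let $\beta=\lim b/N$. In both parts of the theorem, $\limsup\omega_{n,i}/N\le h(\beta)$. If $k\ge1$, then
\begin{equation}\label{eq:sep}
\liminf l_k/N>\beta .
\end{equation}
For $c>0$ this is (R5). For $c=0$ we have $\beta=1$, and \eqref{eq:sep} follows by interlacing from $X_1^TX_1/n\to I_k$.

Let $i\le k$. If $p\to\infty$, then $\bar l_{i-1}\le\tr(Y^TY)/(q-i+1)\sim N$, so $\liminf r_i>\beta$. If $p$ is constant, then $Y^TY/n\to\Sigma$, so $r_i$ has a limit greater than $1=\beta$. In either case \eqref{eq:G} gives $G_i>\omega_{n,i}$. Hence $\IC_j>\IC_k$ for all $j<k$.

\medskip\noindent\textbf{Overestimation when $p\to\infty$.} Put
\[
\Gamma=\sqrt N\,t(1),\qquad E=\sqrt N\,(\sqrt p+t(1)).
\]
By Lemma \ref{lem:elem}, $y_n(\kappa)-N\asymp E$, and $y_n(\kappa')-y_n(\kappa)\gtrsim\Gamma$ for $\kappa'>\kappa$. Since $h'(x)=1-1/x$, it follows that
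\begin{equation}\label{eq:gap}
\omega_n(\kappa')-\omega_n(\kappa)\gtrsim E\Gamma/N\qquad(\kappa'>\kappa).
\end{equation}
The same lemma gives $\log n=o(\Gamma)$ and $(\sqrt{npK}+E)/p=o(\Gamma)$.

Theorem \ref{thm:lil} applies to $Z$, with $p-k$ in place of $p$. This replacement shifts $\sqrt b$ by $O(p^{-1/2})=o(t(1))$, and changes $t(\kappa)$ by a factor $1+o(1)$. So $\zeta<y_n(\kappa)$ eventually for every $\kappa>1$, and $\zeta\ge y_n(\kappa)$ infinitely often for every $\kappa<1$.

We claim that
\begin{equation}\label{eq:stick}
\zeta-O(\log n)\le l_{k+1}\le\zeta .
\end{equation}
This is trivial for $k=0$, so let $k\ge1$. Put $M=YY^T=ZZ^T+X_1\Lambda X_1^T$. The upper bound is Weyl's inequality. For the lower bound, let $u$ be a unit top eigenvector of $ZZ^T$. It is independent of $X_1$, so $|X_1^Tu|^2=O(\log n)$ by the Borel--Cantelli lemma. Therefore
\[
\epsilon:=|Mu-\zeta u|=O(\sqrt{n\log n}).
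\]
Let $M'$ be the compression of $M$ to $u^\perp$. Then $M$ differs from $\zeta uu^T\oplus M'$ by at most $3\epsilon$ in norm. Since $\limsup\zeta/N\le\beta$, \eqref{eq:sep} shows that $M'$ has $k$ eigenvalues above $\zeta+\eta n$, for some fixed $\eta>0$. For $v$ in the span of their eigenvectors and $\theta\in\R$,
\[
(\theta u+v)^TM(\theta u+v)\ge\zeta\theta^2-2\epsilon|\theta||v|+(\zeta+\eta n)|v|^2\ge\Big(\zeta-\frac{\epsilon^2}{\eta n}\Big)(\theta^2+|v|^2).
\]
The Courant--Fischer formula now gives \eqref{eq:stick}.

Next we estimate the noise level. The trace of $X_{n,p}^TX_{n,p}$ is a partial sum of a single i.i.d.\ sequence, and so is that of $Z^TZ$. By the Hartman--Wintner law, they equal $np+O(\sqrt{npK})$ and $n(p-k)+O(\sqrt{npK})$. Since $YY^T\succeq X_{n,p}X_{n,p}^T$, we have $\sum_{i>j}l_i\ge\tr X_{n,p}^TX_{n,p}-jL_n$. Here $L_n\le N+O(E)$ by Theorem \ref{thm:lil}. Weyl's inequality gives $\sum_{i>k}l_i\le\tr Z^TZ$, and $n(p-k)=N(q-k)+O(E)$. As $\bar l_j$ is nonincreasing in $j$, we conclude that
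\begin{equation}\label{eq:noise}
\bar l_j=N+O\big((\sqrt{npK}+E)/p\big)=N+o(\Gamma)\qquad(k\le j\le s).
\end{equation}

By \eqref{eq:stick} and \eqref{eq:noise}, $Nr_i\le\zeta+o(\Gamma)$ for $k<i\le s$, and $Nr_{k+1}=\zeta+o(\Gamma)$. Expanding the logarithm in \eqref{eq:G} gives
\begin{equation}\label{eq:Gexp}
G_i=Nh(r_i)+O\big(E^2/(Nq)\big)=Nh(r_i)+o(E\Gamma/N)\qquad(k<i\le s).
\end{equation}

Suppose $\kappa>1$, and choose $\kappa'\in(1,\kappa)$. Eventually $Nr_i\le y_n(\kappa')$ for $k<i\le s$. By \eqref{eq:gap} and \eqref{eq:Gexp}, $G_i<\omega_n(\kappa)\le\omega_{n,i}$, and so $\hat k=k$.

Suppose $\kappa<1$. Infinitely often $Nr_{k+1}>y_n(\kappa)$. At such times \eqref{eq:G} gives $G_{k+1}>\omega_n(\kappa)\ge\omega_{n,k+1}$, and so $\hat k>k$.

\medskip\noindent\textbf{Overestimation when $p$ is constant.} Here $p'=p-k\ge2$, and $\omega_n(\kappa)\sim2\kappa\log\log n$ by Lemma \ref{lem:elem}(iii). We have $Y^TY/n=\Sigma+O(\sqrt{\log\log n/n})$, and the eigenvalue $1$ of $\Sigma$ is separated from the others. By second order perturbation theory, $l_{k+1},\dots,l_p$ differ from the eigenvalues of $Z^TZ$ by $O(\log\log n)$. Let $A_n$ be the traceless part of $Z^TZ/n$. Taylor expansion gives
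\[
\sum_{i=k+1}^{p-1}G_i=\frac n2\|A_n\|_F^2+o(1),\qquad
G_{k+1}=\frac n2\,\frac{p'}{p'-1}\,\lambda_{\max}(A_n)^2+o(1).
\]
The matrix $nA_n/\sqrt2$ is a centred random walk with identity covariance in the space of traceless symmetric matrices. By the finite dimensional law of the iterated logarithm, the first expression is at most $(2+o(1))\log\log n$. All $G_i$ are nonnegative, so (i) follows.

The second expression is at least $\frac n2\langle A_n,B_0\rangle_+^2+o(1)$, where
\[
B_0=\sqrt{p'/(p'-1)}\,\big(e_1e_1^T-I/p'\big)
\]
has unit Frobenius norm. By the Hartman--Wintner law, this exceeds $2\kappa'\log\log n$ infinitely often for each $\kappa'<1$. This proves (ii). \qed

\subsection{Proofs of the corollaries}

\noindent\textbf{Proof of Corollary \ref{cor:regimes}.} In cases (i) and (ii) we have $K\sim\log\log n$ and
\[
y_n(\kappa)-n\sim2\sqrt n\,(\sqrt p+t(\kappa)),\qquad \omega_n(\kappa)\sim\frac{(y_n(\kappa)-n)^2}{2n}.
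\]
Lemma \ref{lem:elem}(iii) gives $t(\kappa)^2\sim\kappa K$ in case (i), and $2+2t(\kappa)/\sqrt p\to x_{\kappa\alpha}$ in case (ii). In case (iii) we have $K=o(p)$, and the same lemma gives
\begin{equation}\label{eq:x}
x(\kappa)\sim b^{2/3}(np)^{-1/6}(3\kappa K/2)^{2/3}.
\end{equation}
Moreover $x(\kappa)=o(b-N)$, so $h'(y/N)\sim1-N/b$ for $b\le y\le y_n(\kappa)$. Finally, if $p=o(n)$,
\begin{equation}\label{eq:edge}
Nh(b/N)=2p-\big(\tfrac23+o(1)\big)p^{3/2}n^{-1/2}.
\end{equation}
The assertions follow from these formulas and Theorem \ref{thm:lil}. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:aic}.} For (i), note that
\[
n\,\psi_{p/n}\big(1+\sqrt{p/n}+\delta_n\big)=b+\frac{n\delta_n^2}{\sqrt{p/n}+\delta_n}.
\]
Here $K\sim\frac13\log n$, so \eqref{eq:x} reads $x(\kappa)\sim\kappa^{2/3}n(\delta_n^*)^2/\sqrt c$. The factor $1+O(1/q)$ in \eqref{eq:cmc} changes the penalty by $O(1)$, which is negligible by \eqref{eq:gap}. Now apply Theorem \ref{thm:pen}.

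For (ii), the penalty is $Nh(b/N)+O(1)$, and there is eventually no underestimation. When $c>0$, the explicit error terms in \eqref{eq:stick}, \eqref{eq:noise} and \eqref{eq:Gexp} are all $O(\log n)$. So for each $\varepsilon>0$, almost surely for large $n$, we have $\hat k=k$ if $\zeta<b-\varepsilon n^{1/3}$, and $\hat k>k$ if $\zeta>b+\varepsilon n^{1/3}$. The claim follows from the Tracy--Widom limit (R5) for $\zeta$ and the continuity of $F_1$.

For (iii), $K\sim\frac17\log n$. By Corollary \ref{cor:regimes}(iii) and \eqref{eq:edge},
\[
2p-\omega_n(\kappa)=n^{1/7}(\log n)^{6/7}\Big\{\tfrac23A^{3/2}-2A^{1/3}\big(\tfrac{3\kappa}{14}\big)^{2/3}+o(1)\Big\}.
\]
At $\kappa=1$, the constant in braces is positive exactly when $A^7>3^{10}/14^4$. The AIC penalty is $2p+O(1)=o(N)$, so Theorem \ref{thm:pen} applies with $\kappa$ close to $1$. \qed

\end{document}
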